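\documentclass[english]{article}
\usepackage{amsthm,amsmath,amssymb,stmaryrd,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Optic}{\mathbf{Optic}}
\newcommand{\TwoOptic}{\mathbf{2}\textbf{-}\mathbf{Optic}}
\newcommand{\CartLens}{\mathbf{Lens_{Cart}}}
\newcommand{\Oplax}{\mathbf{Oplax}}
\newcommand{\Dbl}{\mathbf{Dbl}}
\newcommand{\Fw}{\mathbf{Fw}}
\newcommand{\Kl}{\mathbf{Kl}}
\newcommand{\comp}{\fatsemi}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathsf{op}}
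\newcommand{\Aut}{\mathsf{Aut}}
\newcommand{\graph}{\mathsf{graph}}
\newcommand{\get}{\mathsf{get}}
\newcommand{\upd}{\mathsf{put}}
\newcommand{\inj}{\mathsf{in}}
\newcommand{\del}{\mathord{!}}

\title{The lens--optic adjunction over an arbitrary monoidal base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optics model bidirectional processes, and 2-optics also record the internal state through which such a process is implemented.
Over a cartesian base, Gavranovi\'c showed that lenses embed into 2-optics by an oplax functor which is a left adjoint on each hom-category, and conjectured that this extends to a lax 2-adjunction of double categories.
We prove the conjecture in a stronger form: both triangle identities are equalities.
We then remove the cartesian hypothesis, and determine exactly which monoidal categories admit the adjunction.
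When the monoidal unit is terminal, they are those in which every morphism has a universal dilation. If moreover idempotents split, any oplax embedding that keeps adapters stateless already forces the adjunction.
We show that the embedding is a pseudofunctor precisely when its canonical forward passes are the reversible ones.
The adjunction exists for discrete and Gaussian probability and for quantum channels, and fails for Borel probability.
For a commutative monad on sets that allows failure, it exists exactly when free algebras are cartesian powers of the scalars.
Finally, every base can be enlarged, without changing its optics, to one where the adjunction exists.
\end{abstract}

\tableofcontents

\section{Introduction}

Many systems send information forward, wait for a response, and then send information back.
Backpropagation, open games and Bayesian updating all have this shape, and \emph{optics} describe it over any monoidal base category $\cC$ (\cite{Riley,Update}).
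An optic keeps an internal state, its \emph{residual}, between the two passes.
The category $\Optic(\cC)$ identifies implementations that differ only in how they use this state, while the 2-category $\TwoOptic(\cC)$ keeps them apart (\cite{Fibre,Gav}).

When $\cC$ is cartesian, each optic has a preferred implementation as a \emph{lens}: store the input, and recompute everything else from it.
Gavranovi\'c identified this strategy with gradient checkpointing and proved two theorems about it.
Sending a lens to this implementation is left adjoint to the quotient map on each hom-category \cite[Thm.~1]{Gav}, and these left adjoints form an oplax functor \cite[Thm.~2]{Gav}.
He conjectured that they are part of a global lax 2-adjunction between double categories \cite[Sec.~5.2]{Gav}.
We are not aware of an earlier resolution.

Both theorems use the ability to copy, whereas optics are mostly needed where copying is impossible or not natural.
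In this paper we ask, for an \emph{arbitrary} monoidal category, when the quotient
\[
  Q : \TwoOptic(\cC) \to \Optic(\cC)
\]
has a left adjoint, and we give a complete answer (Theorem \ref{thm:main}).
Every forward pass must factor through a \emph{generic} one, and the symmetries of a generic forward pass must act freely on backward passes.
Whenever the adjunction exists locally it exists globally, with strict triangle identities.
The cartesian case settles the conjecture (Corollary \ref{cor:conj}).

We then study the embedding itself.
Over bases with a terminal unit and split idempotents, an oplax embedding which does not use its residual for stateless optics can only exist if the adjunction does (Theorem \ref{thm:rigid}).
We also determine when the oplaxness, and with it the difference between the two composition rules, disappears (Theorem \ref{thm:pseudo}).

Lastly we apply the criterion.
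It yields stochastic and quantum versions of checkpointing, and a classification of the commutative monads with failure that admit lenses (Theorem \ref{thm:monads}).
We close by describing what can happen when the criterion fails, and how to repair the base.

Several ingredients come from earlier work.
Universal dilations are due to Houghton-Larsen \cite{HL}, who constructed them for finite classical and quantum channels.
Stein and Sz\'eles \cite[Prop.~33]{SS} used them to show that optics are determined by their extensions; this is the closest result we know of, and it concerns the 1-category of optics.
Generic objects come from the theory of multi- and polyadjoints (\cite{Diers,Lamarche,Weber}), and the passage from local to global adjoints is an instance of Kelly's doctrinal adjunction \cite{Kelly}.

\subsection{Notation.}

The composite ``$f$, then $g$'' is written $f \comp g$, and an object also stands for its identity morphism.
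Throughout, $(\cC,\otimes,I)$ is a strict monoidal category, small in a suitable universe. \emph{No symmetry is assumed.}
Non-strict examples are tacitly strictified; our conditions on $\cC$ are invariant under monoidal equivalence.
A map to a terminal object is written $\del$.
When copy maps $\Delta$ are available, $\graph(f) \coloneqq \Delta_A \comp (A \otimes f)$ for $f : A \to B$.

\section{Optics and 2-optics}

We begin by recalling the 2-category from \cite[Sec.~5]{Gav}, which we abbreviate to $\cK$.

\begin{definition}
The objects of $\cK = \TwoOptic(\cC)$ are pairs of objects of $\cC$.
A 1-cell $(A,A') \to (B,B')$, called a \emph{2-optic}, is a triple $(M,f,g)$ with
\[
  f : A \to M \otimes B, \qquad g : M \otimes B' \to A'.
\]
A 2-cell $(M,f,g) \Rightarrow (N,h,k)$ is a map $r : M \to N$ such that
\begin{equation}\label{eq:cell}
  f \comp (r \otimes B) = h \qquad\text{and}\qquad g = (r \otimes B') \comp k.
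\end{equation}
The identity 2-optic is $(I,\id,\id)$, composition is
\[
  (M,f,g) \comp (N,h,k) \coloneqq \big(M \otimes N,\; f \comp (M \otimes h),\; (M \otimes k) \comp g\big),
\]
and 2-cells compose horizontally by $\otimes$.
\end{definition}

An \emph{optic} is a connected component of a hom-category of $\cK$. We write $[M,f,g]$ for the optic represented by $(M,f,g)$.
Regarding $\Optic(\cC)$ as a 2-category with only identity 2-cells, the quotient $Q$ is a strict, identity-on-objects 2-functor.

We will look for its adjoint in the 2-category $\Oplax$ of 2-categories, oplax functors and icons \cite{Lack}.\footnote{Lack works with lax functors. The oplax version is obtained by reversing 2-cells.}
An oplax functor $S$ comes with an oplaxator $\delta_{v,w} : S(v \comp w) \Rightarrow Sv \comp Sw$ and an opunitor $\delta_X : S(\id_X) \Rightarrow \id_{SX}$, which are natural, coassociative and counital.
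An icon between two oplax functors that agree on objects is a family of natural transformations between their hom-functors, commuting with oplaxators and opunitors.
Icons are composed and whiskered one hom-category at a time.

\subsection{What should replace the graph?}

Over a cartesian base, the lens $(\get,\upd)$ is implemented by $(A,\graph(\get),\upd)$.
The special part of this triple is its forward pass, so we isolate forward passes.

\begin{definition}
The category $\Fw(A,B)$ of \emph{forward passes} has as objects the pairs $(M, f : A \to M \otimes B)$.
A morphism $(M,f) \to (N,h)$ is a map $r : M \to N$ with $f \comp (r \otimes B) = h$.
\end{definition}

By the second equation in \eqref{eq:cell}, the backward pass of the source of a 2-cell is determined by $r$ and the target. In other words, the forgetful functor
\begin{equation}\label{eq:U}
  U : \cK\big((A,A'),(B,B')\big) \to \Fw(A,B)
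\end{equation}
is a discrete fibration, with fibre $\cC(M \otimes B',A')$ over $(M,f)$.

\begin{definition}[{cf.\ \cite[Def.~2.4.1]{HL}}]
Suppose $\cC$ has a terminal object $1$.
A \emph{dilation} of $f : A \to 1 \otimes B$ is a forward pass $(N,h)$ with $h \comp (\del \otimes B) = f$.
A dilation $(M_f,\eta_f)$ is \emph{universal} if it has exactly one morphism to every dilation of $f$.\footnote{In \cite{HL} the unit is terminal, and dilations may have an additional input. We only use dilations without one.}
\end{definition}

If $\cC$ is cartesian, a dilation of $f$ is a pairing $\langle r,f\rangle$, and $r$ is the only morphism to it from $(A,\graph(f))$.
So graphs are universal dilations.
For a criterion that is also necessary, and that makes sense without a terminal object, we need a slightly weaker universal property.

\section{Categorical interlude: initial vs.\ generic objects}

The material in this section is standard (\cite{Diers,Lamarche,Weber}). We prove it in the form we need.

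\begin{definition}
An object $x$ of a category $\cF$ is \emph{universal} if it is initial in its connected component.
It is \emph{generic} if for all $a : x \to z$ and $b : y \to z$ there is exactly one $c : x \to y$ with $c \comp b = a$.
We say $\cF$ \emph{has enough generics} if every object receives a morphism from a generic one.
\end{definition}

Universal objects are generic. In a groupoid every object is generic, so the converse fails, and automorphisms are the only reason.

\begin{lemma}\label{lem:generic}
Let $\cF$ be a category.
\begin{enumerate}
\item[(i)] Every morphism into a generic object has a section, and every morphism between generic objects is invertible.
\item[(ii)] If $x$ is generic and $z$ lies in its component, then $\cF(x,z)$ is nonempty and $\Aut(x)$ acts on it freely and transitively. In particular, $x$ is universal iff $\Aut(x)$ is trivial.
\item[(iii)] Every component of $\cF$ has an initial object iff $\cF$ has enough generics and all of them have trivial automorphism groups.
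\item[(iv)] $\cF$ has enough generics iff every slice $\cF/z$ has an initial object. In that case, $x$ is generic iff $\id_x$ is initial in $\cF/x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking $a = \id_x$ gives a section $c$ of any $b : y \to x$. If $y$ is generic too, then $c$ has a section in turn, so $c$ and $b$ are invertible.

(ii) The class of objects receiving a map from $x$ is closed under following arrows forwards, by composition, and backwards, by genericity. It is therefore the whole component.
For $a,b : x \to z$ there is a unique $c : x \to x$ with $c \comp b = a$, and $c$ is invertible by (i).

(iii) If each component has an initial object, these provide enough generics, and by (i) every generic object is isomorphic to one of them. The converse follows from (ii).

(iv) By definition, $x$ is generic iff every $a : x \to z$ is initial in $\cF/z$. So enough generics give initial objects in all slices.
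Conversely, suppose all slices have initial objects.
Call $x$ \emph{minimal} if $\id_x$ is initial in $\cF/x$, that is, if each morphism into $x$ has exactly one section.
Generic objects are minimal, and so is the domain of an initial object of a slice.
It remains to show that a minimal $x$ is generic.
Given $a : x \to z$, let $i : x' \to z$ be initial in $\cF/z$ and let $j : x' \to x$ satisfy $j \comp a = i$.
As $x$ and $x'$ are both minimal, the argument of (i) shows that $j$ is invertible. Hence $a$ is initial.
\end{proof}

\begin{lemma}\label{lem:fib}
Let $U : \cH \to \cF$ be a discrete fibration, and suppose $\cF$ has enough generics.
Then $\cH$ has enough generics, and $w$ is generic iff $Uw$ is.
The group $\Aut(w)$ is the stabiliser of $w$ for the action of $\Aut(Uw)$ on the fibre over $Uw$.
\end{lemma}

\begin{proof}
A discrete fibration induces isomorphisms $\cH/w \cong \cF/Uw$ sending $\id_w$ to $\id_{Uw}$, so Lemma \ref{lem:generic}(iv) gives the first two claims. The last is unique lifting.
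\end{proof}

\section{Lenses over a monoidal base}

By Lemma \ref{lem:generic}(i), a generic forward pass $(M,f)$ has a \emph{group} of symmetries
\[
  G_f \coloneqq \{\, r : M \to M \mid f \comp (r \otimes B) = f \,\}.
\]
It acts on the backward passes $g \in \cC(M \otimes B',A')$ by $g \mapsto (r \otimes B') \comp g$.
We can now state the main result.

\begin{theorem}\label{thm:main}
For any monoidal category $\cC$, the following are equivalent.
\begin{enumerate}
\item[(a)] $Q : \TwoOptic(\cC) \to \Optic(\cC)$ has a left adjoint $\iota$ in $\Oplax$.
\item[(b)] Each hom-functor of $Q$ has a left adjoint.
\item[(c)] Each $\Fw(A,B)$ has enough generics, and for every generic $(M,f)$ and all $A',B'$, the group $G_f$ acts freely on $\cC(M \otimes B',A')$.
\end{enumerate}
If $\cC$ has a terminal object $1$, they are also equivalent to:
\begin{enumerate}
\item[(d)] Every morphism $A \to 1 \otimes B$ has a universal dilation.
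\end{enumerate}
When they hold, $\iota \comp Q = \id$ and the unit is the identity.
A 2-optic is isomorphic to one in the image of $\iota$ iff its forward pass is generic. Moreover
\begin{equation}\label{eq:normal}
  \Optic(\cC)\big((A,A'),(B,B')\big) \;\cong\; \coprod_{(M,f)} \cC(M \otimes B',A')/G_f ,
\end{equation}
where $(M,f)$ runs over one generic object in each component of $\Fw(A,B)$.
\end{theorem}

\begin{proof}
The hom-categories of $\Optic(\cC)$ are discrete, so the comma category $o \downarrow Q$ is the component $o$ itself.
Thus (b) says that \emph{every optic has an initial representative}.

(a)$\Rightarrow$(b).
The unit is an icon $\id \Rightarrow \iota \comp Q$, so $\iota$ is the identity on objects.
The unit, counit and triangle identities then restrict to each hom-category.

(b)$\Rightarrow$(a).
Choose an initial representative $\iota(o)$ of each optic $o$.
Since $Q$ preserves composites and identities, there are unique 2-cells
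\[
  \delta_{o,p} : \iota(o \comp p) \Rightarrow \iota(o) \comp \iota(p), \qquad
  \delta_X : \iota(\id_X) \Rightarrow \id_X, \qquad
  \epsilon_w : \iota(Qw) \Rightarrow w .
\]
Coassociativity and counitality of $\delta$, naturality of $\epsilon$, and the two icon axioms for $\epsilon$ all equate parallel 2-cells whose source has the form $\iota(o)$.
They hold by initiality.
So $\iota$ is an oplax functor and $\epsilon : Q \comp \iota \Rightarrow \id$ is an icon.
All 2-cells of $\Optic(\cC)$ are identities, so $\iota \comp Q = \id$ as oplax functors, and we take the identity as unit.
The triangle identities become $Q(\epsilon_w) = \id$, which is automatic, and $\epsilon_{\iota(o)} = \id$, which holds by initiality.

(b)$\Rightarrow$(c).
Let $(N,h)$ be a forward pass from $A$ to $B$.
Consider the 2-optic
\[
  w = (N,h,\id_N) : (A,N) \to (B,I),
\]
whose backward pass outputs the entire residual.
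By (b), the slice of its hom-category over $w$ has an initial object.
Since \eqref{eq:U} is a discrete fibration, this slice is isomorphic to $\Fw(A,B)/(N,h)$.
Hence $\Fw(A,B)$ has enough generics, by Lemma \ref{lem:generic}(iv).
Now let $(M,f)$ be generic and $g$ any backward pass.
By Lemma \ref{lem:fib}, $(M,f,g)$ is generic and its automorphism group is the stabiliser of $g$ in $G_f$.
This group is trivial by (b) and Lemma \ref{lem:generic}(iii).

(c)$\Rightarrow$(b).
By Lemma \ref{lem:fib}, each hom-category of $\cK$ has enough generics, all with trivial automorphism groups. Apply Lemma \ref{lem:generic}(iii).

(c)$\Leftrightarrow$(d).
The map $h \comp (\del \otimes B)$ is constant along morphisms of $\Fw(A,B)$.
So the components of $\Fw(A,B)$ are the categories of dilations of the various $f : A \to 1 \otimes B$, and each has the terminal object $(1,f)$.
Applying Lemma \ref{lem:generic}(ii) with $z = (1,f)$ shows that generic forward passes have no nontrivial symmetries.
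They are thus exactly the universal dilations, and the freeness condition is vacuous.

Finally, assume (a)--(c).
We have seen that the universal 2-optics are exactly those with a generic forward pass, and optics correspond to their isomorphism classes.
Generic objects in the same component of $\Fw(A,B)$ are isomorphic, so each class contains a 2-optic over exactly one of the chosen $(M,f)$.
Two 2-optics over $(M,f)$ are isomorphic iff their backward passes lie in the same $G_f$-orbit. This proves \eqref{eq:normal}.
\end{proof}

\begin{definition}
We say that $\cC$ \emph{has lenses} if it satisfies the conditions of Theorem \ref{thm:main}.
\end{definition}

To justify the name, suppose that $\cC$ has lenses and $I$ is terminal.
Then \eqref{eq:normal} presents an optic, with no quotient, as a pair
\[
  \get : A \to B, \qquad \upd : M_{\get} \otimes B' \to A',
\]
and $\iota$ sends this pair to $(M_\get,\eta_\get,\upd)$.
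The composite of two such pairs has forward part $\get_1 \comp \get_2$ and backward part
\begin{equation}\label{eq:chain}
  (\delta \otimes C') \comp (M_{\get_1} \otimes \upd_2) \comp \upd_1 ,
\end{equation}
where the oplaxator $\delta : M_{\get_1 \comp \get_2} \to M_{\get_1} \otimes M_{\get_2}$ is the unique morphism of dilations.
It rebuilds the two intermediate residuals from the residual of the composite.

One might hope to simplify (c) by asking that every component of $\Fw(A,B)$ have an initial object.
This is sufficient, but it is not necessary.

\begin{example}
Let $\cW$ have as objects the words in the letters $a,m,b$, with concatenation as $\otimes$.
A morphism out of a word chooses for each $a$ whether to keep it or expand it to $mb$, and chooses for each $m$ a label in $\mathbb{Z}/2$. Its codomain is the resulting word.
In a composite, an $a$ is expanded if either factor expands it, the labels of each original $m$ are added, and labels on newly created $m$'s are forgotten.
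Write $u : a \to mb$ for the expansion and $t : m \to m$ for the nonzero label, so that $u \comp (t \otimes b) = u$.

A forward pass $h : w \to nv$ decomposes uniquely in one of two ways.
Either $w = w_1w_2$ and $h = h_1 \otimes h_2$ with $h_1 : w_1 \to n$, or the boundary between $n$ and $v$ cuts through an expanded letter, in which case $w = w_1aw_2$ and $h = h_1 \otimes u \otimes h_2$.
Morphisms of $\Fw(w,v)$ preserve the decomposition of $w$ and the map $h_2$.
The components are therefore copies of the coslice $w_1/\cW$ in the first case, and of its product with the one-object groupoid $\mathbb{Z}/2$ in the second.
In both cases $h_1 = \id$ gives a generic object.
The only nontrivial symmetry is $w_1 \otimes t$. It fixes no backward pass, because precomposing with it changes a label.
So $\cW$ has lenses, although $\Fw(a,b)$ is the groupoid $\mathbb{Z}/2$ and has no initial object.
\end{example}

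\subsection{Where does the cartesian adjunction live?}

Let $\Dbl$ be the 2-category of double categories, oplax double functors and vertical transformations \cite{GP}.
Regard a 2-category as a double category whose vertical arrows are identities.
Between such double categories, oplax double functors are oplax functors and vertical transformations are icons \cite{Lack}. This gives a 2-functor $\Oplax \to \Dbl$.

\begin{corollary}[{The conjecture of \cite{Gav}}]\label{cor:conj}
Let $\cC$ be cartesian. The oplax embedding $\iota : \CartLens(\cC) \to \TwoOptic(\cC)$ is left adjoint to the 2-functor that sends a 2-optic to its lens, both in $\Oplax$ and in $\Dbl$.
Taking connected components of hom-categories turns this adjunction into the isomorphism $\CartLens(\cC) \cong \Optic(\cC)$.
\end{corollary}

\begin{proof}
Graphs are universal dilations, so (d) holds with $M_\get = A$.
The oplaxator is $\graph(\get_1)$ and the opunitor is $\del_A$, since these are morphisms of dilations.
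So \eqref{eq:chain} is lens composition, \eqref{eq:normal} is the usual isomorphism with $\CartLens(\cC)$, and $\iota$ is the functor of \cite[Thm.~2]{Gav}.
The adjunction passes to $\Dbl$ because 2-functors preserve adjunctions.
Taking components makes the unit and counit identities.
\end{proof}

A lax 2-adjunction requires the triangle identities only up to coherent modifications.
Here they are equalities, so identity modifications suffice and the third dimension of $\Dbl$ is not needed.\footnote{To work with lax instead of oplax functors, reverse the 2-cells of $\cK$. The embedding then becomes a lax right adjoint.}

\begin{remark}
In \cite[Sec.~5.2]{Gav} icons are considered and rejected, on the grounds that one triangle identity fails and that an adjunction would force isomorphisms of hom-categories.
Neither obstacle arises in $\Oplax$.
An adjunction there induces only adjunctions of hom-categories, and its triangle identities are exactly those already verified in \cite[Thm.~1]{Gav}.
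\end{remark}

Theorem \ref{thm:main} also has a dual, which includes the lax embedding of closed lenses stated without proof in \cite[Sec.~5.1]{Gav}.

\begin{corollary}
$Q$ has a right adjoint in the 2-category of lax functors and icons iff $\cC^\op$ has lenses.
This holds whenever each $- \otimes B'$ has a right adjoint $[B',-]$, and the chosen residual is then $[B',A']$.
\end{corollary}

\begin{proof}
Exchanging the two passes identifies $\TwoOptic(\cC^\op)$ with $\cK$ with its 2-cells reversed.
Evaluation $[B',A'] \otimes B' \to A'$ is an initial forward pass in $\cC^\op$.
\end{proof}

\subsection{Could there be an embedding without an adjunction?}

Theorem \ref{thm:main} tells us how far \cite[Thm.~1]{Gav} extends.
The conclusion of \cite[Thm.~2]{Gav} looks much weaker, as it asks only for a compositional choice of implementations and mentions no universal property.
We now show that the universal property is hidden in the coassociativity of the oplaxator.

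Suppose $I$ is terminal.
For an object $A$ and a map $k : N \to N'$, consider the \emph{adapter}
\[
  \langle k \rangle \coloneqq [I,\id_A,k] : (A,N') \to (A,N).
\]
An \emph{oplax section} is an oplax functor $S : \Optic(\cC) \to \cK$ with $S \comp Q = \id$. We write $S(x) = (P_x,f_x,g_x)$.
We say that $S$ \emph{keeps adapters stateless} if $g_{\langle k\rangle} = \del \otimes k$ for all $A$ and $k$.
Thus $S$ may store something for an adapter, as a cartesian lens does, but its backward pass discards it.

\begin{theorem}\label{thm:rigid}
Suppose that $I$ is terminal and idempotents split in $\cC$.
Then $\cC$ has lenses iff $Q$ has an oplax section that keeps adapters stateless.
\end{theorem}

\begin{proof}
If $\cC$ has lenses, the counit $\iota\langle k\rangle \Rightarrow (I,\id_A,k)$ can only be $\del$. By \eqref{eq:cell}, $\iota$ keeps adapters stateless.

Conversely, let $S$ be such a section and fix $f : A \to B$.
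Since $I$ is terminal, $\cK((A,I),(B,I)) \cong \Fw(A,B)$, so the category of dilations of $f$ is a single optic $o$.
We construct an initial object in it.

\emph{Step 1: factorisations of $o$.}
For a dilation $w = (N,h)$ put
\[
  t_w \coloneqq \langle \del_N \rangle : (A,I) \to (A,N), \qquad o_w \coloneqq [N,h,\id_N] : (A,N) \to (B,I).
\]
Then $o = t_w \comp o_w$.
A morphism $r : w \to w' = (N',h')$ is also a 2-cell $(N,h,r) \Rightarrow (N',h',\id)$. Hence
\[
  \langle r \rangle \comp o_w = o_{w'}, \qquad t_{w'} \comp \langle r \rangle = t_w .
\]

\emph{Step 2: a map to every dilation.}
Define
\[
  c_w \coloneqq \delta_{t_w,o_w} \comp (\del \otimes g_{o_w}) : P_o \to N .
\]
We have $f_{t_w} \comp (\del \otimes A) = \id_A$ and $f_{o_w} \comp (g_{o_w} \otimes B) = h$, because both left-hand sides are invariant under 2-cells and can be computed on the defining representatives.
As $\delta_{t_w,o_w}$ is a 2-cell,
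\[
  f_o \comp (c_w \otimes B) = f_{t_w} \comp (P_{t_w} \otimes f_{o_w}) \comp (\del \otimes g_{o_w} \otimes B) = h .
\]
So $c_w$ is a morphism of dilations from $z \coloneqq (P_o,f_o)$ to $w$.

\emph{Step 3: these maps form a cone.}
Let $r : w \to w'$.
Since $\delta_{\langle r\rangle,o_w}$ is a 2-cell and $g_{\langle r\rangle} = \del \otimes r$, we have
$g_{o_{w'}} = \delta_{\langle r\rangle,o_w} \comp (\del \otimes (g_{o_w} \comp r))$.
Using coassociativity, and then terminality of $I$,
\begin{align*}
  c_{w'} &= \delta_{t_{w'},o_{w'}} \comp (P_{t_{w'}} \otimes \delta_{\langle r\rangle,o_w}) \comp \big(\del \otimes \del \otimes (g_{o_w} \comp r)\big)\\
         &= \delta_{t_w,o_w} \comp (\delta_{t_{w'},\langle r\rangle} \otimes P_{o_w}) \comp \big(\del \otimes \del \otimes (g_{o_w} \comp r)\big)\\
         &= c_w \comp r .
\end{align*}

\emph{Step 4: splitting.}
Let $e \coloneqq c_z$. By Step 3, $e \comp r = c_w$ for every $r : z \to w$. In particular $e \comp e = e$.
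Split $e = p \comp i$ with $p : P_o \to M$ and $i \comp p = \id_M$, and let $x \coloneqq (M, f_o \comp (p \otimes B))$.
Then $p : z \to x$ and $i : x \to z$ are morphisms of dilations, so $i \comp c_w : x \to w$.
Any $s : x \to w$ satisfies $p \comp s = e \comp p \comp s = c_w$, whence $s = i \comp c_w$.
Thus $x$ is a universal dilation of $f$.
\end{proof}

We do not know whether the condition on adapters can be dropped.

\subsection{What becomes of the tradeoff?}

A chain of optics can be implemented as $\iota(o_1) \comp \cdots \comp \iota(o_n)$, which stores a tensor product of $n$ residuals.
It can also be implemented as $\iota(o_1 \comp \cdots \comp o_n)$, which stores one generic residual and rebuilds the others through $\delta$.
The second choice is optimal in space, in the worst case over backward passes.

\begin{proposition}\label{prop:space}
Let $\cC$ have lenses and let $(M,f)$ be generic in $\Fw(A,B)$.
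Every optic whose forward passes lie in the component of $(M,f)$ has a representative with residual $M$.
For the optic $[M,f,\id_M] : (A,M) \to (B,I)$, the object $M$ is a retract of the residual of every representative.
\end{proposition}

\begin{proof}
The first claim is \eqref{eq:normal}.
For the second, $(M,f,\id_M)$ is universal, so it has a 2-cell $r$ to any representative $(N,h,k)$. By \eqref{eq:cell}, $r \comp k = \id_M$.
\end{proof}

The two implementations of every chain, including the empty one, are canonically isomorphic iff $\iota$ is a pseudofunctor.
This is a reversibility condition.

\begin{theorem}\label{thm:pseudo}
Let $\cC$ have lenses. Then $\iota$ is a pseudofunctor iff the generic forward passes are exactly those $(M,f)$ for which $f : A \to M \otimes B$ is invertible.
\end{theorem}

\begin{proof}
See Appendix \ref{app:pseudo}.
\end{proof}

For cartesian $\cC$ the condition forces $(1,\id_A) \cong (A,\Delta_A)$, so it holds only when every object is terminal.
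It does hold in the opposite of the category of finite sets and injections, under disjoint union. There the universal dilation of an injection $B \hookrightarrow A$ is the bijection $(A \setminus B) + B \cong A$.

\section{Which bases have lenses?}

Some examples are immediate.
If each $- \otimes B$ has a left adjoint, as in a compact closed category, then each $\Fw(A,B)$ has an initial object and $\cC$ has lenses.
In $(\Set,+)$, whose optics are prisms, $f : A \to 1 + B$ has a universal dilation with residual $f^{-1}(1)$.
We now turn to bases with effects.

\subsection{Stochastic and quantum checkpointing}

The universal dilations in the next result are those of \cite[Thms.~2.4.6 and 2.4.11]{HL}.

\begin{corollary}\label{cor:channels}
The categories $\mathbf{FinStoch}$ of stochastic matrices and $\mathbf{CPTP}$ of finite-dimensional quantum channels have lenses.
The smallest residual that suffices for every optic with $\get = f$ has
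\begin{itemize}
\item as many elements as $f$ has nonzero entries, in $\mathbf{FinStoch}$;
\item dimension equal to the Choi rank of $f$, in $\mathbf{CPTP}$.
\end{itemize}
\end{corollary}

\begin{proof}
In $\mathbf{FinStoch}$ let $M_f = \{(a,b) \mid f(b|a) > 0\}$, and let $\eta_f$ sample $b$ from $f(-|a)$ and store $(a,b)$.
The unique morphism to a dilation $h$ is $r(n|a,b) = h(n,b|a)/f(b|a)$.
In $\mathbf{CPTP}$ the minimal Stinespring dilation is universal (Appendix \ref{app:quantum} recalls why), and its residual has dimension the Choi rank.
The lower bounds follow from Proposition \ref{prop:space} by comparing ranks of linear maps.
\end{proof}

So a chain of any length from $A_0$ to $A_n$ needs a residual of size at most $|A_0|\,|A_n|$, or of dimension at most $\dim A_0 \dim A_n$.
For stochastic matrices $f : A \to B$ and $g : B \to C$ the oplaxator is
\[
  \delta\big((a,b),(b,c) \,\big|\, a,c\big) = \frac{f(b|a)\,g(c|b)}{(f \comp g)(c|a)} .
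\]
Where a cartesian lens recomputes the intermediate value from the input, a stochastic lens \emph{resamples} it, conditioned on both endpoints.

\begin{remark}
Supports have been used to define Bayesian lenses in \cite{BH}, and implementations of quantum combs with memory given by Choi ranks are studied in \cite{BDPC}.
What Theorem \ref{thm:main} adds is that these choices of residual form an oplax left adjoint to $Q$.
\end{remark}

More generally, let $\cC$ be a Markov category \cite{Fritz}.
For $f : A \to B$ consider the dilation $d_f \coloneqq \graph(f) \comp (A \otimes \Delta_B)$, with residual $A \otimes B$.
For $u,v : A \otimes B \to N$ write $u \sim_f v$ if $d_f \comp (u \otimes B) = d_f \comp (v \otimes B)$. This is almost sure equality with respect to $\graph(f)$.
An object representing the functor $N \mapsto \cC(A \otimes B,N)/{\sim_f}$ is a \emph{support} of $\graph(f)$ in the sense of \cite[Def.~13.20]{Fritz}.\footnote{This is the notion behind the \emph{split} supports of \cite{FGLPS}.}

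\begin{proposition}
A Markov category with conditionals has lenses iff the graph of every morphism has a support.
The category $\mathbf{Gauss}$ of affine maps with Gaussian noise has lenses.
The category $\mathbf{BorelStoch}$ of kernels between standard Borel spaces does not, and it has no oplax section that keeps adapters stateless.
\end{proposition}

\begin{proof}
Having conditionals means that every dilation of $f$ has the form $d_f \comp (u \otimes B)$.
So $\cC(A \otimes B,N)/{\sim_f}$ is naturally isomorphic to the set of dilations of $f$ with residual $N$.
A universal element of this functor is a universal dilation, and Theorem \ref{thm:main} gives the first claim.

The category $\mathbf{Gauss}$ has conditionals \cite{Fritz}.
If $f(a) = \mathcal{N}(La+\mu,\Sigma)$, then by continuity $u \sim_f v$ iff $u$ and $v$ agree on the affine subspace $\{(a,b) \mid b - La - \mu \in \operatorname{im}\Sigma\}$.
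This subspace is an affine retract of $A \otimes B$, so it is a support.

In $\mathbf{BorelStoch}$, let $\lambda : I \to B = [0,1]$ be Lebesgue measure, and suppose that $(M,\eta)$ is a universal dilation of it.
Let $i : M \to B$ be the morphism to $d_\lambda$.
For every $x \in B$, the indicator of $\{x\}$ is $\sim_\lambda$ the constant $0$. By uniqueness these two maps agree after $i$, so $i(\{x\}|m) = 0$ for all $x$ and $m$.
Hence $\eta \comp (i \otimes B)$ gives the diagonal of $B \times B$ measure $0$, while $d_\lambda$ gives it measure $1$. This is a contradiction.\footnote{A different obstruction to universal dilations in $\mathbf{BorelStoch}$ is given in \cite{SS}.}
Every idempotent in $\mathbf{BorelStoch}$ splits \cite[Cor.~4.5.5]{FGLPS}, so Theorem \ref{thm:rigid} gives the last claim.
\end{proof}

\subsection{Computations that can fail}

Let $T$ be a commutative monad on $\Set$. Its Kleisli category $\Kl(T)$ is symmetric monoidal under the product of sets.
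Suppose $T$ allows failure, meaning that $T\emptyset \neq \emptyset$.
The two double strengths $T\emptyset \times T\emptyset \to T\emptyset$ are the two projections, so commutativity makes $T\emptyset$ a singleton.
Thus $\emptyset$ is a zero object of $\Kl(T)$.
For $b \in B$ let $q_b : B \to I$ be the Kleisli map that succeeds on $b$ and fails elsewhere, where $I$ is the one-element set.

\begin{theorem}\label{thm:monads}
Let $T$ be a commutative monad on $\Set$ with $T\emptyset \neq \emptyset$.
Then $\Kl(T)$ has lenses iff for every set $B$ the map $TB \to (TI)^B$ induced by the $q_b$ is a bijection.
\end{theorem}

\begin{proof}
See Appendix \ref{app:monads}.
\end{proof}

So relations have lenses.
Partial functions and substochastic maps do not, since for $|B| = 2$ the pair (certain success, certain success) is not in the image.
In particular, adding the possibility of failure to deterministic computation destroys the adjunction.

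\subsection{What if the criterion fails?}

Without a hypothesis on $\cC$, nothing can be said about the hom-categories of $\cK$.
In particular, no weakening of the adjunction that still constrains them holds for all bases.

\begin{proposition}
Every small category $\cX$ is isomorphic to a hom-category of $\TwoOptic(\cC)$ for some symmetric strict monoidal $\cC$.
\end{proposition}

\begin{proof}
Let $\cX^\triangleleft$ be $\cX$ with an initial object $A$ adjoined, and $\cX^\triangleright$ be $\cX$ with a terminal object $A'$ adjoined. Put
\[
  \cC \coloneqq \{I\} \sqcup \{Z\} \sqcup \{B\} \sqcup \{B'\} \sqcup \cX \sqcup \cX^\triangleleft \sqcup \cX^\triangleright .
\]
Let $I$ be a strict unit.
Let tensoring $\cX$ with $B$, on either side, be the inclusion into $\cX^\triangleleft$, and tensoring $\cX$ with $B'$ be the inclusion into $\cX^\triangleright$.
Send every remaining pair of summands to $Z$.
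This is strictly commutative. It is strictly associative because any product of three non-unit summands is sent to $Z$.
A 2-optic $(A,A') \to (B,B')$ must have its residual in $\cX$, and both passes are then unique.
The equations \eqref{eq:cell} hold automatically, so this hom-category is $\cX$.
\end{proof}

On the other hand, the failure can always be repaired by supplying more residuals.
Let $\cC^\dagger$ be the opposite of $[\cC,\Set]$, with Day convolution $*$ as tensor product.
We use that $*$ is biclosed, and that $y : \cC \to \cC^\dagger$, $M \mapsto \cC(M,-)$, is fully faithful and strong monoidal \cite{Day}.

\begin{proposition}
For every monoidal $\cC$, the category $\cC^\dagger$ has lenses, and $y$ induces a fully faithful functor $\Optic(\cC) \to \Optic(\cC^\dagger)$.
\end{proposition}

\begin{proof}
Each $- * Z$ has a right adjoint on $[\cC,\Set]$. So each $- \otimes Z$ has a left adjoint on $\cC^\dagger$, and $\cC^\dagger$ has lenses.
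For $Z = yB$ this adjoint sends $yA$ to $P \coloneqq \cC(A,- \otimes B)$.
By \eqref{eq:normal} and the Yoneda lemma, the optics $(yA,yA') \to (yB,yB')$ form the set
\[
  \cC^\dagger(P \otimes yB',yA') \cong (P * yB')(A') \cong \int^{M} \cC(A,M \otimes B) \times \cC(M \otimes B',A'),
\]
which is the set of optics $(A,A') \to (B,B')$ over $\cC$.
The morphism from the initial forward pass to $(yM,yf)$ is the one classifying $f \in P(M)$.
Hence this bijection sends $[yM,yf,yg]$ to $[M,f,g]$, and is inverse to the map induced by $y$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:pseudo}}\label{app:pseudo}

A 2-cell out of a universal 2-optic is invertible iff its target is universal, that is, iff the target has a generic forward pass.
Any composable forward passes $(M,f)$ and $(N,h)$ underlie composable 2-optics, namely $(M,f,\id_{M \otimes N})$ and $(N,h,\id_N)$.
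So $\iota$ is a pseudofunctor iff
\begin{quote}
($\ast$) every $(I,\id_Z)$ is generic, and $(M \otimes N, f \comp (M \otimes h))$ is generic whenever $(M,f)$ and $(N,h)$ are.
\end{quote}
If the generic forward passes are the invertible ones, then ($\ast$) holds. Conversely, assume ($\ast$).

\emph{Generic forward passes are invertible.}
Let $(M,f)$ be generic in $\Fw(A,B)$.
The object $(B,\id_B)$ is initial in $\Fw(B,I) = B/\cC$, so by ($\ast$) the composite $(M \otimes B,f)$ is generic in $\Fw(A,I) = A/\cC$.
The map $f$ is a morphism to it from the generic object $(A,\id_A)$, so $f$ is invertible by Lemma \ref{lem:generic}(i).

\emph{Invertible forward passes are generic.}
Let $h : A \to N \otimes B$ be invertible, and choose $e : (M,f) \to (N,h)$ with $(M,f)$ generic.
Since $f$ and $h$ are invertible, so is $e \otimes B$.

Now regard $e : M \to I \otimes N$ as a forward pass in $\Fw(M,N)$, and choose a morphism $k : (P,p) \to (I,e)$ with $(P,p)$ generic.
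Then $e = p \comp (k \otimes N)$ with $p$ invertible. So $k \otimes Z$ is invertible, where $Z \coloneqq N \otimes B$.
Thus $k$ is a morphism
\[
  \big(P,(k \otimes Z)^{-1}\big) \to (I,\id_Z)
\]
of $\Fw(Z,Z)$. Its target is generic by ($\ast$), so $k$ has a section $t : I \to P$.

It follows that $u \coloneqq (t \otimes N) \comp p^{-1}$ satisfies $u \comp e = \id_N$.
Therefore $u \otimes B = (e \otimes B)^{-1}$, which makes $u$ a morphism $(N,h) \to (M,f)$.
The idempotent $e \comp u$ is an endomorphism of a generic object, hence invertible, hence the identity.
So $(N,h) \cong (M,f)$ is generic. \qed

\subsection{Minimal Stinespring dilations are universal}\label{app:quantum}

We recall a proof of the case of \cite[Thm.~2.4.11]{HL} used in Corollary \ref{cor:channels}.
Write $f(x) = \sum_{i=1}^m K_i x K_i^\dagger$ with the $K_i$ linearly independent, so that $m$ is the Choi rank. Put
\[
  \eta_f(x) \coloneqq \sum_{i,j} |i\rangle\langle j| \otimes K_i x K_j^\dagger .
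\]
Let $(N,h)$ be a dilation of $f$.
The Choi matrix of $h$ is positive, and its partial trace over $N$ is the Choi matrix of $f$.
It is therefore supported on $N$ tensored with the span of the vectorised $K_i$.
Hence $h(x) = \sum_{i,j} X_{ij} \otimes K_i x K_j^\dagger$ for unique operators $X_{ij}$ on $N$.
The block matrix $(X_{ij})$ is positive, and $(\operatorname{tr} X_{ij})$ is the identity matrix.
By Choi's theorem, $r(|i\rangle\langle j|) \coloneqq X_{ij}$ defines a channel, and it is the only one with $\eta_f \comp (r \otimes B) = h$. \qed

\subsection{Proof of Theorem \ref{thm:monads}}\label{app:monads}

Write $\cC = \Kl(T)$.
Its terminal object is $\emptyset$, and $\emptyset \otimes B = \emptyset$.
So condition (d) says that every $\Fw(A,B)$ has an initial object.
The condition in the theorem says that the $q_b$ exhibit $B$ as a product of copies of $I$ in $\cC$.
Each set $B$ is also the coproduct of copies of $I$, with injections $\inj_b$, and $\otimes$ preserves coproducts in each variable.

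Suppose every set is such a product.
Then the maps $X \otimes q_b$ exhibit $X \otimes B$ as a product of copies of $X$. So
\[
  \cC(A,X \otimes B) \cong \cC(A,X)^B \cong \cC(A \otimes B,X)
\]
naturally in $X$, and $\Fw(A,B)$ has an initial object.

Conversely, let $(M,\eta)$ be initial in $\Fw(I,B)$.
Decomposing $A$ as a coproduct shows that $r \mapsto (A \otimes \eta) \comp (r \otimes B)$ is a bijection
\[
  \cC(A \otimes M,X) \cong \cC(A,X \otimes B)
\]
for all $A$ and $X$.
Let $\varepsilon : B \otimes M \to I$ correspond to $\id_B$.
One snake equation for $(\eta,\varepsilon)$ holds by definition, and the other follows from it by injectivity of the bijection.
So $M$ is dual to $B$, and by symmetry $- \otimes M$ is both left and right adjoint to $- \otimes B$.
In particular
\[
  \cC(X,M) \cong \cC(X \otimes B,I) \cong \cC(X,I)^B ,
\]
so $M$ is a product of copies of $I$, with projections $p_b$ for $b \in B$.
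The right adjoint $- \otimes B$ preserves this product.

We finish with a variant of the familiar argument that products in a compact closed category are biproducts.\footnote{For finite products this is due to R.~Houston, \emph{Finite products are biproducts in a compact closed category}, J.~Pure Appl.\ Algebra 212, 2008.}
Define $c : B \to M$, $d : M \to M \otimes B$ and $e : M \otimes B \to B$ by
\[
  c \comp p_b = q_b, \qquad d \comp (p_b \otimes B) = p_b \comp \inj_b, \qquad (M \otimes \inj_b) \comp e = p_b \comp \inj_b .
\]
We show that $d \comp e$ is inverse to $c$.

First, $\inj_a \comp c \comp d = \inj_a \comp c \comp (M \otimes \inj_a)$, because after $p_b \otimes B$ both sides give $\inj_a$ if $a = b$ and zero otherwise. Hence
\[
  \inj_a \comp c \comp d \comp e = \inj_a \comp c \comp p_a \comp \inj_a = \inj_a
\]
for all $a$, and $c \comp d \comp e = \id_B$.

Second, $e \comp q_b = (p_b \otimes B) \comp q_b$, because on the summand $M \otimes \inj_a$ both sides give $p_b$ if $a = b$ and zero otherwise. Hence
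\[
  d \comp e \comp c \comp p_b = d \comp (p_b \otimes B) \comp q_b = p_b \comp \inj_b \comp q_b = p_b
\]
for all $b$, and $d \comp e \comp c = \id_M$.

So $c$ is invertible, and the maps $q_b = c \comp p_b$ exhibit $B$ as a product. \qed

\end{document}
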